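# Vehicle Routing with Heterogeneous Capacities, Costs, Speeds, and Time Limits: Constant-Factor Rounding with Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vehicle routing from a single origin with unsplittable demands and a limited fleet whose vehicles differ in capacity, fixed cost, cost per unit distance, speed, and maximum travel time. Distances may be asymmetric but satisfy the triangle inequality. We give a linear relaxation of polynomial size and round it at a constant multiple of its value. Time limits are exceeded by at most a constant factor, and each capacity by at most an $\varepsilon$ fraction plus one demand. The constants depend only on $\varepsilon$. We also obtain constant-factor approximations that violate no constraint for two problems: minimizing the makespan of multi-trip vehicles with different speeds and capacities, and minimizing the fixed and variable costs of an unlimited mixed fleet without time limits.

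**Key words.** Heterogeneous fleet – Linear programming bounds – Approximation algorithms – Resource augmentation – Asymmetric distances

## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), vehicles stationed at an origin must serve a set of demand nodes. Each node is served by one vehicle, and each vehicle makes at most one trip. A trip must respect the capacity and the time limit of its vehicle. It costs a fixed amount plus an amount proportional to its length, both depending on the vehicle. The total cost is to be minimized.

The problem was introduced by Golden et al. [9] for unlimited fleets and by Taillard [19] for limited fleets (see the surveys [2] and [14]). Yaman [23] lists six ways in which vehicles can differ: capacity, fixed cost, variable cost, speed, maximum travel time, and availability. She treats the first two and compares the linear programming (LP) bounds of six formulations. In her experiments, disaggregating by vehicle type strengthens the bounds, and instances with more types tend to have larger gaps. This raises the question whether a tractable bound can keep its quality as the fleet becomes arbitrarily diverse in all six respects.

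For identical vehicles, tour partitioning gives constant approximation factors and constant integrality gaps (Haimovich and Rinnooy Kan [11], Altinkemer and Gavish [1], and Blauth et al. [6]). For vehicles that are not identical, the closest work is by Gørtz et al. [10]. They approximate the minimum makespan within a constant factor when speeds differ, and Li [16] improves the factors. Both papers assume equal capacities and symmetric distances, and neither has costs for using vehicles.

The general problem adds two difficulties. First, every vehicle has two resources, load and length, in its own proportion, and length is not additive over the nodes served. Second, one must decide which vehicles to pay for. For unrelated machines with a single additive resource, this decision already contains set covering (see Khuller et al. [13]).

We show that one LP handles all six attributes within constant factors, provided that there is a single origin and a common distance matrix satisfying the triangle inequality. The matrix may be asymmetric. Since feasibility is NP-hard, capacities and time limits must be relaxed. Our results are the following.

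1. Any LP solution can be rounded with cost multiplied by $O(\varepsilon^{-5})$ and time limits multiplied by $O(\varepsilon^{-2})$. A vehicle of capacity $Q$ carries at most $(1+\varepsilon)Q+\min\{Q,q_{\max}\}$, where $q_{\max}$ is the largest demand.
2. If capacities may also be multiplied by $O(\varepsilon^{-2})$, the total fixed cost can be kept below $1+\varepsilon$ times the LP value.
3. When vehicles may make several trips, the minimum makespan can be approximated within a constant factor for arbitrary speeds and capacities, with no overload. This removes the assumptions of equal capacities and symmetry from the result of [10].
4. With an unlimited fleet and no time limits, the LP has a constant integrality gap and yields a constant-factor approximation, again with no overload. This covers the metric instances of [23], even with variable costs that depend on the type.

The constants are large and we do not optimize them. They do not depend on the number of nodes, the number of vehicle types, or the spread of the data.

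Section 2 contains the notation and three lemmas. Section 3 gives the formulation and the main theorem, which is proved in Section 4. Section 5 derives the two algorithms without overload, and Section 6 lists open questions.

## 2. Preliminaries

The origin is node $0$, the demand nodes form $N=\{1,\dots,n\}$, and $N_0=N\cup\{0\}$. Demands $q_i$ are positive integers, and $q(S)=\sum_{i\in S}q_i$. Distances $d_{ij}$ are nonnegative integers satisfying the triangle inequality. We put $r_i=d_{0i}+d_{i0}$ and $r_0=0$, and assume $r_i\ge1$ for $i\in N$.

A *trip* on $U\subseteq N$ is a tour of $U\cup\{0\}$. Deleting nodes does not lengthen a trip, and several trips can be joined into one that is no longer than their sum.

Let $K$ be the set of individual vehicles. At most $n$ copies of each type need to be listed. Vehicle $k$ has a rational capacity $Q_k>0$ and a nondecreasing *tariff* $g_k:(0,\infty)\to[0,\infty]$, which gives the cost of a trip as a function of its length. The algorithms use only its values at powers of two, assumed rational or infinite. A vehicle with fixed cost $F_k$, variable cost $c_k$, speed $s_k$, and time limit $T_k$ has

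$$g_k(\ell)=\begin{cases}F_k+c_k\ell&\text{if }\ell\le s_kT_k,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

A *plan* partitions $N$ into trips made by distinct vehicles. We write $\ell_k$ and $w_k$ for the length and load of the trip of vehicle $k$. The cost of the plan is $\sum_k g_k(\ell_k)$. Such sums always run over the vehicles used. A plan is *feasible* if its cost is finite and $w_k\le Q_k$ for all $k$.

Let $\pi_i=(d_{0i}-d_{i0})/2$ and replace $d_{ij}$ by $d_{ij}+\pi_i-\pi_j$. This preserves the triangle inequality and the length of every cycle. We may therefore assume

$$d_{0i}=d_{i0}=r_i/2,\qquad d_{ij}\ge|r_i-r_j|/2,\tag{2}$$

where the inequality follows from the equations and the triangle inequality.

A *circulation* is a nonnegative arc vector $y$ with equal inflow and outflow at each node. Its length is $d(y)=\sum d_{ij}y_{ij}$, and $y(S:T)$ is its total on the arcs from $S$ to $T$. We say that $y$ *supports* $x\in\mathbb R^N_+$ if

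$$y(S:N_0\setminus S)\ge x_i\qquad\forall S\subseteq N,\ i\in S.$$

This relation is preserved by adding pairs $(y,x)$, by scaling them, and by decreasing $x$.

We use two known results.

* There are a constant $\rho\ge1$ and a polynomial algorithm with the following property. For any asymmetric metric on a set $V$, it finds a tour of length at most $\rho\,d(y)$ for every circulation $y$ on $V$ with $y(S:V\setminus S)\ge1$ for all $\emptyset\ne S\subsetneq V$ (Svensson et al. [18], Traub and Vygen [20]). One may take $\rho=15$ (Vygen [21]).
* In an Eulerian directed multigraph, every arc $(u,v)$ can be paired with an arc $(v,w)$ so that replacing both by $(u,w)$ preserves the arc-connectivity between any two nodes other than $v$ (Frank [8], Jackson [12]).

The first lemma is a standard consequence. Bienstock et al. [5] use its symmetric version.

**Lemma 1.** *Let $y$ be a rational circulation supporting a vector $x$ with $x_i\ge\tau>0$ for all $i\in U$. A trip on $U$ of length at most $\rho\,d(y)/\tau$ can be found in polynomial time.*

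*Proof.* Scale $y$ to an Eulerian multigraph, split off all arcs at the nodes outside $U\cup\{0\}$, and scale back. The length does not increase. The resulting circulation on $U\cup\{0\}$ sends at least $\tau$ out of every nonempty subset of $U$, and hence across every cut in both directions. Dividing it by $\tau$ shows that the algorithm above, run on $U\cup\{0\}$, returns the required trip. $\square$

As in [10], we group nodes by their distance from the origin. For an integer $a\ge0$, *ring* $a$ is $R_a=\{i\in N:2^{a-1}<r_i\le2^a\}$.

**Lemma 2.** *If $y$ supports $x$, one can compute in polynomial time circulations $y^a$ such that $y^a$ supports the restriction of $x$ to $R_a$ and $\sum_a d(y^a)\le13\,d(y)$.*

*Proof.* Let $R=2^a$. Choose $u$ uniformly in $[R/4,R/2]$ and $v$ uniformly in $[R,2R]$. The set $M=\{i:u<r_i\le v\}$ contains $R_a$. Move every arc end lying outside $M$ to the origin and delete loops. This gives a circulation. For $i\in S\cap R_a$, it sends $y(S\cap M:N_0\setminus(S\cap M))\ge x_i$ out of $S$. Let $y^a$ be its expectation, which is an average over polynomially many sets $M$.

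Consider an arc $(i,j)$, and let $I$ be the interval between $r_i$ and $r_j$. Both ends can lie in $M$ for at most three values of $a$. If exactly one end lies in $M$, then $u$ or $v$ lies in $I$, and the moved arc has length at most $R$. The expected length arising in this way is at most
$$4\,|I\cap[R/4,R/2]|+|I\cap[R,2R]|.$$
The sum over $a$ is at most $5|I|\le10\,d_{ij}$ by (2). $\square$

The third lemma is a two-resource form of the rounding theorem of Lenstra et al. [15]. The proof follows Beck and Fiala [4], with the counting argument of Bansal et al. [3].

**Lemma 3.** *Let $x$ be a fractional assignment of items to bins, with $\sum_b x_{ib}=1$ for every item $i$. Suppose each pair with $x_{ib}>0$ has weights $u_{ib}\in[0,U_b]$ and $v_{ib}\in[0,V_b]$. For $\eta>0$, one can find in polynomial time an integral assignment within the support of $x$ that increases the $u$-weight of each bin $b$ by at most $(1+\eta)U_b$ and its $v$-weight by at most $(1+1/\eta)V_b$.*

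*Proof.* Call a variable floating if it lies strictly between $0$ and $1$. Let $f_b$ be the sum of $1-x_{ib}$ over the floating variables of bin $b$. We change only floating variables, keeping fixed the total of each item, the $u$-weight of each bin with $f_b>1+\eta$, and the $v$-weight of each bin with $f_b>1+1/\eta$.

Suppose some variable is floating. The number of items involved equals the sum of the floating variables. Since $1/(1+\eta)+1/(1+1/\eta)=1$, the number of bin equations is strictly less than $\sum_b f_b$. So there are fewer equations than floating variables, and we can move until another variable becomes integral. We repeat this until none is floating.

A weight of bin $b$ keeps its initial value until the first time its equation is not imposed. Afterwards, only the variables floating at that time can change, and each rises at most to $1$. The bound on $f_b$ at that time gives the claim. $\square$

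## 3. A Formulation Disaggregated by Vehicle and Range

Let $2^H$ be the smallest power of two exceeding $\sum_i r_i$. Every nonempty trip has length in $[1,2^H)$. A *mode* is a pair $o=(k,\lambda)$ with $k\in K$, $\lambda\in\{2,4,\dots,2^H\}$, and $g_k(\lambda/2)<\infty$. It has capacity $Q_o=Q_k$, *range* $\lambda_o=\lambda$, and *price* $p_o=g_k(\lambda/2)$. Let $O_k$ be the set of modes of vehicle $k$.

The variable $z_o$ indicates that vehicle $k$ makes a trip with length in $[\lambda/2,\lambda)$. The vectors $x^o$ and $y^o$ indicate the nodes and arcs of this trip. The relaxation, called $LP_R$, is

$$
\begin{aligned}
\min\ &\sum_o p_oz_o&&&&(3)\\
\text{s.t. }&\sum_{o\in O_k}z_o\le1&&\forall k\in K&&(4)\\
&\sum_o x^o_i=1&&\forall i\in N&&(5)\\
&0\le x^o_i\le z_o&&\forall i,o&&(6)\\
&x_i^o=0&&\text{if }q_i>Q_o\text{ or }r_i>\lambda_o&&(7)\\
&\sum_i q_ix^o_i\le Q_oz_o&&\forall o&&(8)\\
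&d(y^o)\le\lambda_oz_o&&\forall o&&(9)\\
&y^o\text{ is a circulation supporting }x^o&&\forall o.&&(10)
\end{aligned}
$$

Every feasible plan gives a solution whose value is at most the cost of the plan. Constraints (8) correspond to inequalities (25) of [23]. Constraints (10) say that the capacities $y^o$ admit a flow of value $x_i^o$ from each node $i$ to the origin. They can be written with flow variables as in Wong [22], so $LP_R$ has $O(n^3|K|H)$ variables and constraints.

### 3.1. Strength of the Relaxation

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $0<\varepsilon\le1$ be rational, $\beta=C\varepsilon^{-2}$, and $\gamma=C\varepsilon^{-3}$. Given a feasible solution of $LP_R$ with value $Z$, each of the following can be computed in time polynomial in the input size and $1/\varepsilon$.*

*(a) A plan with*
$$w_k\le(1+\varepsilon)Q_k+\min\{Q_k,q_{\max}\}\quad\forall k,\qquad\sum_k g_k(\ell_k/\beta)\le\gamma Z,$$
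*in which every node served by vehicle $k$ has demand at most $(1+\varepsilon)Q_k$.*

*(b) A plan with*
$$w_k\le\beta Q_k\quad\forall k,\qquad\sum_k g_k(\ell_k/\beta)\le(1+\varepsilon)Z.$$

For the tariffs (1), vehicle $k$ travels for at most $\beta T_k$ time units in either plan. Plan (a) has $\sum_k(F_k+c_k\ell_k)\le\beta\gamma Z$, and plan (b) has $\sum_kF_k\le(1+\varepsilon)Z$. These are results 1 and 2 of the introduction. The theorem also applies to overtime charges, step tariffs, and any other nondecreasing costs.

### 3.2. Necessity of the Augmentation

Unless P = NP, no polynomial algorithm can meet all capacities exactly on every feasible instance, since this would solve the partition problem with two vehicles. Meeting all time limits exactly would solve the Hamiltonian cycle problem with one vehicle. The next proposition shows that the additive term in (a) is needed for this LP, and that (a) and (b) cannot be merged.

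**Proposition 1.** *(i) For every $\alpha<2$, there is an instance where $LP_R$ is feasible and every plan has $w_k>\alpha Q_k$ for some $k$.*

*(ii) For every $0<\varepsilon<1$, there is an instance with unit demands and constant tariffs where $LP_R$ has value at most $\varepsilon$, but every plan with the loads of Theorem 1(a) costs at least $1$.*

*Proof.* Let all distances be $1$. We use only modes of range $2^H$ and constant vectors $x^o$. We take $y^o$ to be the corresponding multiple of a trip on $N$.

For (i), take $m$ free vehicles of capacity $m+1$ and $m+1$ nodes of demand $m$. The values $z_o=1$ and $x_i^o=1/m$ are feasible. In every plan some vehicle carries at least $2m$, which exceeds $\alpha(m+1)$ for large $m$.

For (ii), take $n=\lceil(1+\varepsilon)m\rceil+2$, a free vehicle of capacity $m$, and a vehicle of capacity $n$ and cost $1$. Set $z_o=x_i^o=m/n$ for the first and $z_o=x_i^o=1-m/n$ for the second, and then raise $z_o$ to $1$ for the first. This solution is feasible and has value $1-m/n\le\varepsilon$ for large $m$. A plan with the stated loads must use the second vehicle. $\square$

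## 4. Rounding

We first choose the vehicles and their ranges, and then build the trips. Both stages use filtering in the sense of Lin and Vitter [17].

### 4.1. Choosing the Vehicles

The *mass* of a set of modes is the sum of their values $z_o$. We move most of the mass onto selected modes by the linear grouping of Fernandez de la Vega and Lueker [7], applied once in each of the two resources. The remaining modes have little mass at each scale of capacity and of range. For the nodes that depend on these modes, the packing constraints then hold automatically, and only a covering problem is left.

**Proposition 2.** *Let $\theta>0$, $0<\kappa\le1$, and $0<2\tau<\mu<1$ be rational, and put $h=(1+6\theta)/(1-\mu)$. From a feasible solution of $LP_R$ with value $Z$, one can compute a partition $N=N'\cup N''$ and a set of open vehicles, each with one mode $(k,\Lambda_k)$, such that the following hold.*

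*(i) These modes have total price at most $\big(3/\theta+1/(\mu-2\tau)\big)Z$.*

*(ii) The open vehicles have vectors $x^k\ge0$, zero outside $N'$, with $\sum_kx_i^k=1$ for $i\in N'$. They also have circulations $y^k$ supporting $x^k$, with*
$$\sum_iq_ix_i^k\le hQ_k,\qquad d(y^k)\le h\Lambda_k.$$
*If $x_i^k>0$, then $q_i\le(1+\kappa)Q_k$ and $r_i\le\Lambda_k$.*

*(iii) The set $N''$ is partitioned into trips of distinct open vehicles. The trip of vehicle $k$ has load at most $6\theta Q_k/(\kappa\tau)$ and length at most $4\rho\theta\Lambda_k/\tau$, and its nodes have demand at most $Q_k$.*

*The running time is polynomial in the input size and $1/\kappa$.*

*Proof.* We select modes in four steps.

*Step 1.* For each vehicle $k$ whose modes have mass at least $\theta$, let $\lambda$ be the largest range such that its modes of range at least $\lambda$ have mass at least $\theta$. Select $(k,\lambda)$, and *give* to $k$ all its modes of range at most $\lambda$. Prices are nondecreasing in the range, so the selected modes cost at most $Z/\theta$. Call the modes that have not been given away *loose*. The loose modes of each vehicle have mass less than $\theta$.

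*Step 2.* Classify the loose modes by capacity, using the intervals $[(1+\kappa)^t,(1+\kappa)^{t+1})$, $t\in\mathbb Z$. Sort each class by nonincreasing range. Cut it into consecutive groups, closing a group as soon as its mass reaches $\theta$. The last group may remain unclosed. Every group has mass less than $2\theta$.

We select one mode from each closed group, with no vehicle selected twice in this step. To do so, view each mode $o$ of a closed group $G$ as an edge between $G$ and the vehicle of $o$, with value $z_o/z(G)$. These values sum to $1$ at each closed group and to less than $1$ at each vehicle. By integrality of the bipartite matching polytope, a selection of price at most $Z/\theta$ exists and can be computed.

Retain the first group of each class. Give every later group to the vehicle $k$ selected from the preceding group. Each mode given to $k$ has capacity at most $(1+\kappa)Q_k$, and its range is at most that of the selected mode.

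*Step 3.* Repeat Step 2 on the retained modes, now classifying by range and sorting by nonincreasing capacity. The price is again at most $Z/\theta$. A vehicle $k$ receives at most one group, whose modes have the selected range and capacity at most $Q_k$. Call the modes retained after this step *residual*. They have mass less than $2\theta$ in each capacity class and at each range.

*Step 4.* Let $N''$ consist of the nodes $i$ with $\sum_{o\text{ residual}}x_i^o\ge\mu$. For such a node define
$$Q(i)=\min\Big\{t:\sum_{o\text{ residual},\,Q_o\le t}x_i^o\ge\tau\Big\},\qquad
\Lambda(i)=\min\Big\{t:\sum_{o\text{ residual},\,\lambda_o\le t}x_i^o\ge\tau\Big\}.$$
By (7), $q_i\le Q(i)$. Say that a residual mode $o$ *covers* $i$ if $Q_o\ge Q(i)$ and $\lambda_o\ge\Lambda(i)$. The values $x_i^o$ of the modes covering $i$ sum to at least $\mu-2\tau$. By (6), $z/(\mu-2\tau)$ is a fractional cover of $N''$.

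It suffices to cover the distinct points $(Q(i),\Lambda(i))$ that are maximal in the coordinatewise order. When these are sorted by increasing first coordinate, their second coordinates decrease. Each mode therefore covers consecutive points, and the covering matrix is totally unimodular. We can thus select an integral cover of price at most $Z/(\mu-2\tau)$. If it contains several modes of one vehicle, keep only the one with the longest range. Assign each node of $N''$ to a selected mode that covers it.

Open every vehicle selected in one of the four steps, and let $\Lambda_k$ be its longest selected range. This proves (i).

Next let $N'=N\setminus N''$. For $i\in N'$, the values $x_i^o$ of the nonresidual modes sum to more than $1-\mu$. Define $x_i^k$ as the sum of $x_i^o$ over the modes given to $k$, divided by this total. Define $y^k$ as the sum of $y^o$ over the same modes, divided by $1-\mu$. Then $y^k$ supports $x^k$.

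In Steps 1, 2, and 3, vehicle $k$ receives mass at most $1$, $2\theta$, and $2\theta$. The capacities of these modes are at most $Q_k$, $(1+\kappa)Q_k$, and $Q_k$, respectively, and all their ranges are at most $\Lambda_k$. Now (ii) follows from (7)–(9).

Finally, let $U$ be the set assigned to a mode $(k,\lambda)$ in Step 4. Every $i\in U$ has $q_i\le Q(i)\le Q_k$. Using (8) and summing over capacity classes,
$$\tau\,q(U)\le\sum_{o\text{ residual},\,Q_o\le Q_k}Q_oz_o\le2\theta Q_k\Big(1+\sum_{t\ge0}(1+\kappa)^{-t}\Big)\le\frac{6\theta Q_k}{\kappa}.$$
Every $i\in U$ also has $\Lambda(i)\le\lambda$. Hence the sum of $y^o$ over the residual modes of range at most $\lambda$ supports a vector that is at least $\tau$ on $U$. By (9), its length is at most $2\theta(\lambda+\lambda/2+\cdots)\le4\theta\lambda$. Lemma 1 gives (iii). $\square$

### 4.2. Building the Trips

The next result turns fractional routes into trips while controlling the length and the load of every vehicle. Within a ring, we compare vehicles by a single number, the demand they collect per unit of length. Vehicles with about the same number can exchange small nodes freely.

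**Proposition 3.** *Let $N'\subseteq N$, and let $x^k\ge0$ be vectors, zero outside $N'$, with $\sum_kx_i^k=1$ for $i\in N'$. Suppose that $y^k$ supports $x^k$, that $d(y^k)\le L_k$, and that $r_i\le L_k$ whenever $x_i^k>0$. Put $W_k=\sum_iq_ix_i^k$ and $m_k=\max\{q_i:x_i^k>0\}$, with $m_k=0$ if $x^k=0$.*

*For rational $0<\eta\le1/2$, one can partition $N'$ in polynomial time into trips, at most one for each $k$, with*
$$\ell_k\le5000\,\rho\,\eta^{-2}L_k,\qquad w_k\le(1+4\eta)W_k+(1+\eta)m_k.$$
*Every node on trip $k$ has demand at most $\max\{m_k,\eta W_k\}$.*

*Proof.* Put $\delta=\eta^2/(16\rho)$.

*Step 1: slots and rates.* Apply Lemma 2 to each $y^k$ to obtain circulations $y^{ka}$. If the sum of the direct trips to the nodes of $R_a$ is shorter than $y^{ka}$, use that sum instead.

Let $W_{ka}=\sum_{i\in R_a}q_ix_i^k$. We consider only pairs $(k,a)$ with $W_{ka}>0$. Give vehicle $k$
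$$t_{ka}=1+\lfloor d(y^{ka})/2^a\rfloor\le n+1$$
*slots* in ring $a$. Since $2^a<2L_k$ for every such pair,
$$\sum_a2^at_{ka}\le4L_k+13L_k=17L_k.\tag{11}$$
The *rate* $\sigma_{ka}$ is the power of two, possibly with negative exponent, for which
$$t_{ka}\sigma_{ka}\le W_{ka}<2t_{ka}\sigma_{ka}.\tag{12}$$
In particular, $\sum_a\sigma_{ka}\le W_k$.

*Step 2: filtering.* For $i\in N'\cap R_a$, let $\sigma(i)$ be the largest rate $\sigma$ in ring $a$ such that
$$\sum_{k:\sigma_{ka}\ge\sigma}x_i^k\ge\eta.\tag{13}$$
The values $x_i^k$ with $\sigma_{ka}>\sigma(i)$ sum to less than $\eta$. Set them to zero and rescale the others to sum to $1$. The resulting assignment $\tilde x$ satisfies $\tilde x\le(1+2\eta)x\le2x$.

*Step 3: a provisional assignment.* Call a pair $(i,k)$ with $i\in R_a$ and $\tilde x_i^k>0$ *large* if $q_i>\delta\sigma_{ka}$, and *small* otherwise. Put the large pairs of vehicle $k$ in a bin $k$, with weights $q_i$ and $r_i$. Put its small pairs from ring $a$ in a bin $(k,a)$, with weights $q_i$ and $0$. Round $\tilde x$ by Lemma 3.

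By (11) and (12), the second weight of bin $k$ before rounding is at most
$$\sum_a2^a\frac{2W_{ka}}{\delta\sigma_{ka}}\le\frac4\delta\sum_a2^at_{ka}\le\frac{68L_k}{\delta}.$$
Rounding adds at most $(1+1/\eta)L_k\le L_k/\delta$. So vehicle $k$ can serve the nodes of bin $k$ by direct trips of total length at most $69L_k/\delta$. This part of the assignment is final.

Let $b_k$ and $b_{ka}$ be the demands in bins $k$ and $(k,a)$ after rounding. Rounding adds at most $2\delta\sigma_{ka}$ to bin $(k,a)$. Hence
$$b_k+\sum_ab_{ka}\le(1+2\eta+2\delta)W_k+(1+\eta)m_k,\qquad b_{ka}\le5t_{ka}\sigma_{ka}.\tag{14}$$
The nodes of a bin $(k,a)$ may be scattered. We now redistribute them, one ring at a time.

*Step 4: bundles.* Fix a ring $a$. For each rate $\sigma$ occurring in it, let $X_\sigma$ be the set of nodes in the bins $(k,a)$ with $\sigma_{ka}=\sigma$. Each $i\in X_\sigma$ has $q_i\le\delta\sigma$ and $\sigma(i)\ge\sigma$. Define
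$$t(\sigma)=\sum_{k:\sigma_{ka}\ge\sigma}t_{ka}.$$
For $j\ge0$, *block* $j$ consists of the rates with $2^j\le t(\sigma)<2^{j+1}$.

Consider a nonempty block $j$ with smallest rate $\sigma^-$ and largest rate $\sigma^+$. Let $X$ be the union of its sets $X_\sigma$. The circulation $\sum_{k:\sigma_{ka}\ge\sigma^-}y^{ka}$ has length at most $2^at(\sigma^-)<2^{a+j+1}$. By (13), it supports a vector that is at least $\eta$ on $X$. Lemma 1 gives a trip on $X$ of length at most $\rho\,2^{a+j+1}/\eta$.

Cut this trip at the multiples of $2^a$, measured along the trip. This partitions $X$ into at most $3\rho\,2^j/\eta$ *segments*. By (2), every subset of a segment has a trip of length at most $2^{a+1}$.

Within each segment, treat each set $X_\sigma$ separately. Repeatedly collect its nodes until their demand reaches $\delta\sigma$. This produces *full bundles of rate $\sigma$*, each with demand in $[\delta\sigma,2\delta\sigma)$, and leaves demand less than $\delta\sigma$. Combine all leftovers of the segment into one *leftover bundle*. As the rates are distinct powers of two, this bundle has demand less than $2\delta\sigma^+$.

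*Step 5: assigning the bundles.* The full bundles of rate $\sigma$ have total demand at most $\sum_{k:\sigma_{ka}=\sigma}b_{ka}$. We can therefore hand them out one at a time, always to a vehicle $k$ of rate $\sigma$ that has so far received less than $b_{ka}$. Vehicle $k$ receives demand at most $b_{ka}+2\delta\sigma_{ka}$. By (14), the number of full bundles it receives is at most
$$b_{ka}/(\delta\sigma_{ka})+1\le6t_{ka}/\delta.$$

For the leftover bundles, number all slots of ring $a$ as $1,2,\dots$ in order of nonincreasing rate. A nonempty block $j$ uses the slots with numbers in $(2^{j-1},2^j]$. Since $t(\sigma^+)\ge2^j$, these slots exist and have rate at least $\sigma^+$. There are at least $2^{j-1}$ of them, and different blocks use different slots.

Spread the leftover bundles of the block evenly over its slots. A slot receives at most $\lceil6\rho/\eta\rceil\le7\rho/\eta$ bundles. So vehicle $k$ receives at most $7\rho t_{ka}/\eta\le t_{ka}/\delta$ leftover bundles in this ring. By (12), their total demand is at most
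$$\frac{7\rho t_{ka}}{\eta}\cdot2\delta\sigma_{ka}\le\eta W_{ka}.$$

*Step 6: totals.* Join the direct trips and the bundle trips of vehicle $k$. In ring $a$ it has at most $7t_{ka}/\delta$ bundles, each with a trip of length at most $2^{a+1}$. By (11),
$$\ell_k\le\frac{69L_k}{\delta}+\frac{14\cdot17L_k}{\delta}=\frac{307L_k}{\delta}\le5000\,\rho\,\eta^{-2}L_k.$$
By (14) and Step 5,
$$w_k\le(1+3\eta+4\delta)W_k+(1+\eta)m_k,$$
and $4\delta\le\eta$. A node served directly has demand at most $m_k$. A node in a bundle of vehicle $k$ has demand at most $\delta\sigma_{ka}\le\eta W_k$. $\square$

### 4.3. Proof of Theorem 1

Apply Proposition 2. Then apply Proposition 3 to $N'$ with $L_k=h\Lambda_k$, and join the two trips of each vehicle.

For (a), let $e=\varepsilon/11$ and choose
$$\kappa=\mu=\eta=e,\qquad\tau=e/3,\qquad\theta=e^3/18.$$
The total price is at most $(54/e^3+3/e)Z$, and $h\le1+2e$. The trip on $N''$ has load at most $eQ_k$. Also $m_k\le(1+e)\min\{Q_k,q_{\max}\}$. Therefore
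$$w_k\le(1+4e)(1+2e)Q_k+(1+e)^2\min\{Q_k,q_{\max}\}+eQ_k\le(1+11e)Q_k+\min\{Q_k,q_{\max}\}.$$
Each individual demand is at most $\max\{1+e,eh\}\,Q_k=(1+e)Q_k$. The length is at most $(5000\rho h/e^2+4\rho\theta/\tau)\Lambda_k=O(\varepsilon^{-2})\Lambda_k$.

For (b), let $e=\varepsilon/9$ and choose
$$\kappa=1,\qquad\mu=1-e,\qquad\tau=e,\qquad\theta=1/e,\qquad\eta=1/2.$$
The total price is at most $\big(3e+1/(1-3e)\big)Z\le(1+\varepsilon)Z$, and $h=O(\varepsilon^{-2})$. The load is at most $(3h+3+6/e^2)Q_k$. The length is at most $(20000\rho h+4\rho/e^2)\Lambda_k$.

For a sufficiently large absolute constant $C$, both cases have $\ell_k/\beta\le\Lambda_k/2$. Then $g_k(\ell_k/\beta)$ is at most the price of the mode $(k,\Lambda_k)$, and the theorem follows. $\square$

## 5. Algorithms Without Overload

If every node on a trip has demand at most $Q$, we can divide its nodes by next-fit into trips of load at most $Q$. Each new trip is no longer than the original, and any two consecutive ones carry more than $Q$ together. A load of at most $3Q$ thus gives at most five trips.

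### 5.1. Makespan with Different Speeds and Capacities

Suppose vehicle $k$ has speed $s_k>0$ and may make any number of trips, each of load at most $Q_k$. Its completion time is the total length of its trips divided by $s_k$. The makespan is the largest completion time. We assume that every demand fits in some vehicle.

**Theorem 2.** *For a single origin, asymmetric metric distances, unsplittable demands, and arbitrary speeds and capacities, the minimum makespan can be approximated within an absolute constant factor in polynomial time, with all capacities respected.*

*Proof.* For $T>0$, use the modes $(k,\lambda)$ with $\lambda\in\{2,4,\dots,2^H\}$ and $\lambda\le2s_kT$. Consider the system (5)–(10) together with
$$\sum_{o\in O_k}\lambda_oz_o\le2s_kT\quad\forall k,\qquad z_o\le n\quad\forall o.$$
A schedule of makespan at most $T$ gives a solution, in which $z_o$ counts the trips of mode $o$. The optimum lies between $1/\max_ks_k$ and $\sum_ir_i/\min_ks_k$. By trying powers of two, we find a solution with $T$ less than twice the optimum.

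Replace each mode $o$ with $z_o>0$ by $\lceil z_o\rceil$ artificial vehicles, and share $x^o$ and $y^o$ equally among them. Each has fractional load at most $Q_o$ and circulation length at most $\lambda_o$. Apply Proposition 3 with length bound $\lambda_o$ and $\eta=1/5$.

Each artificial vehicle receives load at most $3Q_o$, made up of demands at most $Q_o$. Its trip has length at most $\beta_0\lambda_o$, where $\beta_0=125000\rho$. Divide this trip into at most five trips within capacity, and give them to the real vehicle of mode $o$. The ranges of a vehicle are distinct powers of two, so its total length is at most
$$5\beta_0\sum_{o\in O_k}\lambda_o(z_o+1)\le5\beta_0(2s_kT+4s_kT)=30\beta_0s_kT.\qquad\square$$

### 5.2. Unlimited Fleets

**Theorem 3.** *Suppose there is a single origin, distances form an asymmetric metric, and there are no time limits. Suppose each vehicle type has its own capacity, fixed cost, and variable cost, and is available without limit. Then a feasible plan costing at most an absolute constant times the optimal value of $LP_R$ can be found in polynomial time.*

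*Proof.* List each type $n$ times, and take an optimal solution of $LP_R$ with value $Z$. Call a pair $(i,o)$ *heavy* if $x_i^o>0$ and $q_i>Q_o/2$. By (8), the values $x_i^o$ of the heavy pairs of mode $o$ sum to at most $2z_o$.

If the heavy pairs of node $i$ have total value at least $1/2$, serve $i$ alone, using the type of its cheapest heavy mode $o$. Since $r_i\le\lambda_o$, this costs at most
$$2p_o\le4\sum_{o':(i,o')\text{ heavy}}p_{o'}x_i^{o'}.$$
All these trips together cost at most $8Z$.

For the other nodes, delete the heavy pairs and rescale to an assignment $\bar x\le2x$. Replace every vehicle by four copies of half its capacity. In mode $o$, give each copy the values $z_o$, $\bar x^o/4$, and $y^o/2$. This is a feasible solution of $LP_R$ for the remaining nodes and the new fleet, with value $4Z$. (Arcs through the nodes already served can be split off as in Lemma 1.)

Apply Theorem 1(a) with $\varepsilon=1$ to an optimal solution of this new LP. We obtain trips of total cost at most $4C^2Z$. In terms of the original capacities, each trip has load at most $3Q_k/2$ and individual demands at most $Q_k$. Next-fit divides it into at most five feasible trips of the same type. The total cost is at most $(8+20C^2)Z$. $\square$

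## 6. Concluding Remarks

With one origin and one metric, a polynomial-size LP bounds the *HVRP* within a constant factor under constant resource augmentation, however much the vehicles differ in capacity, cost, speed, time limit, and availability. Theorem 1 applies to every feasible point of $LP_R$. It therefore remains true when further valid inequalities, such as those of [23], are added.

Our constants are far from the gaps observed in computations, and we have not tested $LP_R$ numerically. It would be useful to reduce them and to determine the correct dependence on $\varepsilon$.

Two further questions remain open. One is whether loads of at most $(1+\varepsilon)Q_k$ can be achieved for arbitrary unsplittable demands, with constant factors on cost and time. By Proposition 1, this needs more than rounding $LP_R$. The other is whether the results extend to vehicles with different origins, where Lemma 2 no longer gives a common system of rings.
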